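# Exact Expressivity of Excitatory Spiking Networks: Exponential Separations from Input-Convex Networks and Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spiking neuron with $d$ excitatory synapses and a linear response computes a concave function with $2^d-1$ linear regions. This alone does not make it expensive for ReLU networks, which create as many regions with $d$ units. We determine its cost, up to a polynomial factor, for exact emulation by *cancellation-free* networks, a class that contains all input-convex ReLU and maxout networks. For generic synaptic weights, such a network needs $\Omega(2^d/d^2)$ units, whatever its depth and its real parameters, and $2^d$ units suffice. The explicit weights $1,1,2,4,\dots$ also force exponential size.

In the other direction, excitatory spiking networks with an affine encoder emulate input-convex ReLU networks on bounded domains with linear overhead. They are in turn described by linear programs of linear size, and we prove an exponential gap for this inclusion as well. As a by-product, we obtain polytopes with $2n$ facets whose support functions require input-convex networks of exponential size. For unrestricted ReLU networks, we show that $O(d\,2^{d/2})$ units suffice and prove only a nearly quadratic lower bound on the number of weights.

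**Keywords:** Expressivity, Spiking Neural Networks, Input-Convex Neural Networks, Lower Bounds, Linear Regions, Extension Complexity

## 1 Introduction

In a spiking neural network with temporal coding, a neuron reports a number through the moment at which it fires. Only the spikes that arrive before that moment contribute, so the neuron selects its own inputs. A basic question is whether this mechanism makes some functions much cheaper to compute than they are for conventional networks.

One direction of the comparison is well understood. Following Maass (1997), both Stanojevic et al. (2023) and Singh, Fono and Kutyniok (2023) showed that spiking networks with a linear response (LSNNs) emulate ReLU networks exactly and with small overhead. The latter authors also studied the converse. They proved that one neuron with $d$ positive weights is concave, has $2^d-1$ linear regions, and can be emulated with $O(8^d)$ ReLU neurons. They asked for lower bounds.

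The regions have since been analysed in detail (Singh, Montúfar and Kutyniok, 2026; Dold, Elbrächter and Petersen, 2026). However, counting regions forces only about $d$ ReLU units. Depth alone is no obstruction, since two hidden layers represent every continuous piecewise linear function (Brunck et al., 2026). The rank method of Krishnan and Mossel (2026) gives bounds of the form $\text{width}^{\text{depth}}=\Omega(2^d)$, which become void at linear depth.

Networks with positive weights, called *excitatory*, are concave by construction. Up to a sign, their conventional counterparts are the input-convex networks of Amos, Xu and Kolter (2017). For these, Hertrich and Loho (2024) proved lower bounds at every depth by means of extension complexity, that is, the size of the smallest linear program describing the function. Their method cannot handle a spiking neuron, whose linear program has $O(d)$ inequalities. We develop a method that can.

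**Contributions.** All results concern exact realization. All lower bounds allow arbitrary depth and arbitrary real parameters.

- **The cost of one excitatory neuron.**
  - For generic weights, cancellation-free networks need $\Omega(2^d/d^2)$ units, and $2^d$ units suffice (Theorem 5).
  - For arbitrary weights with $s$ distinct subset sums, their cost lies between $s^{\Omega(1/\log\log s)}$ and $O(ds)$. For powers of two it is exponential in $d$ (Theorem 6).
- **The place of excitatory LSNNs with an affine encoder.**
  - On bounded domains they lie between input-convex ReLU networks and linear programs, and both gaps are exponential (Proposition 8, Theorems 5 and 9).
  - The size of input-convex networks is not polynomially bounded in extension complexity (Corollary 10).
- **The role of cancellation.** Unrestricted ReLU networks beat the bound of Theorem 5, so its hypothesis cannot be dropped (Proposition 11).

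**Broader impact.** Region counts are often taken as evidence that spiking networks are more expressive. In the convex setting, our results show when this evidence is reliable. All excitatory neurons with $d$ inputs have the same number of regions. With equal weights the neuron costs $O(d^2)$ units, whereas with generic weights it costs one unit per region, up to a factor $O(d^2)$.

**Outline.** Section 2 introduces the models, Section 3 states the results, and Section 4 discusses related methods and limitations. Complete proofs are in Appendix A.

## 2 Spiking neural networks

We write $\sigma(t)=\max\{0,t\}$, $[n]=\{1,\dots,n\}$ and $w(K)=\sum_{i\in K}w_i$.

### 2.1 Excitatory neurons with a linear response

**Definition 1.** An *excitatory LSNN* is a finite directed acyclic graph. Each synapse $(u,v)$ has a weight $w_{uv}>0$ and a delay $d_{uv}\ge0$. Each non-input neuron $v$ has a threshold $\theta_v>0$ and fires at the time $t_v$ at which its potential
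$$P_v(t)=\sum_{u}w_{uv}\,\sigma(t-t_u-d_{uv})$$
reaches $\theta_v$. With an *affine encoder*, each input neuron fires at an affine function of the data $x$. The *realization* maps $x$ to the firing time of one output neuron, which has no outgoing synapses.

Affine encoders are used by Neuman, Dold and Petersen (2024). They cover the reference times and auxiliary inputs of Singh, Fono and Kutyniok (2023).

Consider a neuron with weights $w_j$, threshold $\theta$ and arrival times $a_j$. Its potential equals $\max_K\sum_{j\in K}w_j(t-a_j)$. This gives the known formula (see Singh, Montúfar and Kutyniok, 2026)
$$t_v=\min_{K\neq\emptyset}\frac{\theta+\sum_{j\in K}w_ja_j}{w(K)}.\tag{1}$$
A set $K$ attains the minimum exactly when $\sum_{j\in K}w_j(t_v-a_j)=P_v(t_v)$, that is, when
$$a_j\le t_v\ \text{ for } j\in K,\qquad a_j\ge t_v\ \text{ for } j\notin K.\tag{2}$$
By (1) and induction, all firing times are concave functions of $x$.

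For a *single neuron* we number the inputs $0,\dots,n$ and put $d=n+1\ge2$. Delays only translate the input, so we set them to zero. We denote the firing map by $f_w:\mathbb R^d\to\mathbb R$. For $I\subseteq[n]$, let $R_I$ be the convex region on which $\{0\}\cup I$ attains the minimum in (1). These $2^n$ regions meet at the *critical inputs*
$$t^*=(\tau-\theta/w_0,\ \tau,\dots,\tau),\qquad \tau\in\mathbb R.$$
A domain $\Omega$ is *admissible* if it is convex and has a critical input in its interior. Examples are $\mathbb R^d$ and every cube $[a,b]^d$ with $b-a>\theta/w_0$.

### 2.2 Conventional networks and cancellation

**Definition 2.** A *network with $N$ units* computes $y_j=\max\{p_j,p_j'\}$ for $j=1,\dots,N$. Each *preactivation* $p_j$ or $p_j'$ is an affine function of the input plus a linear combination of $y_1,\dots,y_{j-1}$. The *output* has the same form and may use all units. A unit *feeds* such an expression if its coefficient there is nonzero.

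A *ReLU network* has $p_j'=0$ for all $j$. A network is *input-convex* if all coefficients of units are nonnegative. It then *emulates* a concave function $f$ if its output is $-f$.

Layered ReLU networks are special cases. A maxout unit of rank $k$ can be replaced by $k-1$ units.

**Definition 3.** Let $R$ be a convex set with nonempty interior. Recursively, unit $j$ is *regular on $R$* if one of its preactivations equals $y_j$ throughout $R$ and is fed only by units that are regular on $R$. The network *resolves* $R$ if all units feeding the output are regular on $R$. It is *cancellation-free on $\Omega$* if it resolves every such set $R\subseteq\Omega$ on which its output is affine.

Regular units are affine on $R$. A network resolves $R$, for instance, if its activation pattern is constant there. Units whose influence is blocked by an inactive ReLU may switch freely. What the definition excludes is a kink that reaches the output and is erased by another one, as in $\sigma(x)-\sigma(-x)=x$. Negating the output preserves the property.

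**Lemma 4.** *Every input-convex network is cancellation-free. So is every ReLU network whose biases and nonzero weights are algebraically independent over $\mathbb Q$.*

## 3 Main results

### 3.1 Bounds on the cost of one spiking neuron

Appendix A.3 defines a nonzero rational polynomial $G_d$ of degree at most $2d\,2^{d^3}$. We call a weight vector $w\in\mathbb R^d_{>0}$ *generic* if $G_d(w)\neq0$. Generic vectors form an open set of full measure. By the Schwartz–Zippel lemma, they include almost all integer vectors with $2d^3$ bits per entry.

**Theorem 5.** *Let $w$ be generic and $\Omega$ admissible. A network with $N$ units whose output is $f_w$ on $\Omega$ resolves at most $n^2(2N+1)$ of the $2^n$ sets $R_I\cap\Omega$. In particular, if it is cancellation-free on $\Omega$, then*
$$N\ \ge\ \frac{2^d}{4d^2}-\frac12 .$$
*The same bound holds for input-convex networks emulating $f_w$ on $\Omega$. Conversely, for all positive weights, an input-convex ReLU network with $2^d-2$ units emulates $f_w$ on $\mathbb R^d$.*

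*Sketch of proof.* Near a critical input, all regions are spanned by the same $2n+1$ directions. Hence, on the regions where a given unit is affine, its slope in $t_0$ equals an affine function of the indicator vector of $I$ divided by $w_0+w(I)$. For generic $w$, such a ratio takes at most $n$ values more than once, and the level sets of several ratios have few intersections. Each unit can therefore introduce a non-repeating slope on only $O(n^2)$ new regions. The output needs a different slope on every region. ∎

For special weights, the relevant quantity is the number of subset sums.

**Theorem 6.** *Let $w$ be any positive weight vector, let $s=|\{w(I):I\subseteq[n]\}|$, and let $\Omega$ be admissible. Suppose a network with $N$ units has output $f_w$ on $\Omega$ and is cancellation-free there.*

*(a) If $s=2^n$, as for $w=(1,1,2,4,\dots,2^{n-1})$, then $2N+1\ge(4/3)^{n/2}$.*

*(b) In general, $2N+1\ge(4/3)^{\varrho/2}$ with $\varrho=\log s/\log(2\log_2s+3)$.*

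*Conversely, an input-convex network with at most $2(d+1)s$ units emulates $f_w$ on $\mathbb R^d$.*

Theorem 5 also limits how far an excitatory neuron can be split into smaller ones.

**Corollary 7.** *Let $w$ be generic. Suppose an excitatory LSNN with an affine encoder realizes $f_w$ on an admissible domain, and each of its neurons has at most $k$ incoming synapses. Then it has at least $2^{d-k}/(4d^2)-1/2$ non-input neurons.*

### 3.2 Between input-convex networks and linear programs

The *extension complexity* of a concave piecewise linear function $f$ is the least number of inequalities of a polyhedron that projects onto $\{(x,y):y\le f(x)\}$. Equations are not counted.

**Proposition 8.**

*(a) If an input-convex ReLU network with $N$ units emulates $f$ on a bounded domain, then an excitatory LSNN with an affine encoder and $4N+2$ neurons realizes $f$ there.*

*(b) The realization of an excitatory LSNN with an affine encoder and $W\ge1$ synapses has extension complexity at most $3W$.*

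Theorem 5 shows that reversing (a) has exponential cost. The next theorem shows the same for (b).

A *cube in general position* is a polytope $Q\subset\mathbb R^n$ that is combinatorially equivalent to the $n$-cube and for which any $n$ of the $2n$ facet normals are linearly independent. For all sufficiently small $\eta>0$, an example is
$$Q=\Big\{u\ge0:\ u_i+\eta\sum_{j=1}^n\frac{u_j}{i+j}\le1\ \text{ for all } i\in[n]\Big\}.\tag{3}$$
Put $F_Q(x)=\min_{u\in Q}\langle u,x\rangle$. By linear programming duality, $F_Q$ has extension complexity at most $2n+1$.

**Theorem 9.** *Let $Q$ be a cube in general position with $n\ge6$. Every excitatory LSNN with an affine encoder that realizes $F_Q$ on a neighbourhood of $0$ has at least $2^{\lfloor n/6\rfloor-3}$ synapses.*

*Sketch of proof.* We approximate each neuron by one affine function and discard a small fraction of the regions of $F_Q$ at each step. Suppose a spike arrives before the firing time on one surviving region and after it on another. Then it arrives exactly at the firing time on most rays of the normal fan of $Q$. General position forces all such spikes to have the same approximator. At the end, one affine function describes the output on all surviving regions, so at most one region survives. ∎

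Such LSNNs do exist, by Proposition 8(a) and the construction for minima of affine functions in Appendix A.3.

The results on one neuron also have a consequence that does not mention spikes. Hertrich and Loho (2024) proved that the extension complexity of a polytope is at most twice the size of any input-convex network for its support function. No polynomial converse holds.

**Corollary 10.** *For $w\in\mathbb R^{n+1}_{>0}$, the polytope*
$$Q_w=\operatorname{conv}\Big\{\frac{\sum_{i\in I}w_ie_i}{w_0+w(I)}:I\subseteq[n]\Big\}\subset\mathbb R^n$$
*has $2n$ facets. An input-convex network with $N$ units computing its support function satisfies $2N+1\ge2^n/n^2$ for generic $w$, and $2N+1\ge(4/3)^{n/2}$ for $w=(1,1,2,\dots,2^{n-1})$.*

### 3.3 Unrestricted ReLU networks

**Proposition 11.**

*(a) For all positive weights, a ReLU network with $O(d\,2^{d/2})$ units has output $f_w$ on $\mathbb R^d$.*

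*(b) If $d\ge3$ and the entries of $w$ are algebraically independent over $\mathbb Q$, then every ReLU network with output $f_w$ on an admissible domain has $\Omega(d^2/\log d)$ nonzero weights.*

For generic $w$, Theorem 5 shows that the network in (a) must use cancellation on all but an exponentially small fraction of the regions $R_I$.

## 4 Discussion

Singh, Fono and Kutyniok (2023) observed that their emulation bounds are linear in one direction and exponential in the other. We have shown that this asymmetry is unavoidable between excitatory LSNNs and input-convex networks.

The closest earlier lower bounds are those of Hertrich and Loho (2024). They rely on polytopes of large extension complexity, such as the matching polytope (Rothvoß, 2017). To our knowledge, ours are the first exponential bounds for input-convex networks of unrestricted depth on functions of polynomial extension complexity. Such gaps were known for tropical circuits (Jukna and Seiwert, 2019), which cannot multiply by real scalars.

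Several ingredients come from earlier work. Approximating gate by gate while discarding few inputs is the method of Razborov (1985). Definition 3 is inspired by the conforming networks of Hertrich et al. (2023). Lemma 14 is a form of the theorem of Lovász (1977) on generic hyperplane sections, and we prove it by a maximal-rank argument that goes back to Flanders (1962). Proposition 11(a) combines the Lovász extension with a standard table lookup, and Proposition 11(b) uses the dimension count of Shoup and Smolensky (1997).

**Limitations.** We do not prove a superpolynomial lower bound for unrestricted ReLU networks of arbitrary depth. Although cancellation is non-generic by Lemma 4, Proposition 11 shows that it helps. We also claim no separation for approximation, since rounding the weights makes the quantity $s$ in Theorem 6 small. Finally, Theorem 9 does not cover inhibitory synapses or readouts with negative coefficients.

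## Appendix A Proofs

**Outline.** Section A.1 proves Lemma 4. Section A.2 reduces the lower bounds for one neuron to a statement about level sets. Sections A.3 and A.4 prove that statement for generic and for arbitrary weights. Section A.5 treats the emulations and corollaries, Section A.6 proves Theorem 9, and Section A.7 proves Proposition 11.

### A.1 Cancellation-free networks

We use two elementary facts about convex functions on a convex set $R$ with nonempty interior.

- **(C1)** If a combination of convex functions with positive coefficients is affine on $R$, then each of them is affine on $R$.
- **(C2)** A nonpositive convex function that vanishes at an interior point of $R$ vanishes on all of $R$.

**Proof of Lemma 4.** Suppose the output is affine on $R$.

In an input-convex network, all units and preactivations are convex. We show by induction that each unit $y_j$ that is affine on $R$ is regular on $R$. Choose a preactivation $q$ that equals $y_j$ at an interior point. Applying (C2) to $q-y_j$ gives $q=y_j$ on $R$. By (C1), the units feeding $q$ are affine on $R$, and hence regular. Applying (C1) to the output shows that $R$ is resolved.

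Now consider a ReLU network with algebraically independent parameters. Every affine piece of every $p_j$ has a nonzero constant term, so the points at which no $p_j$ vanishes are dense. At such a point, let $U$ be the set of positive units that are joined to the output by a path of positive units.

The constant term of the output's affine piece is its own bias plus one monomial for each such path: the bias of the first unit times the weights along the path. By algebraic independence, this number determines $U$. So $U$ is the same on a dense subset of $R$. By continuity, $y_j=p_j$ on $R$ for $j\in U$. Likewise, $y_j=0$ on $R$ for each $j\notin U$ that feeds the output or a unit of $U$. By induction all these units are regular. ∎

### A.2 Slopes on the regions of a spiking neuron

For $I\subseteq[n]$, let $\chi_I\in\{0,1\}^d$ be the indicator vector of $\{0\}\cup I$. A *ratio function* is a map
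$$\varphi(I)=\frac{\langle\nu,\chi_I\rangle}{\langle w,\chi_I\rangle},\qquad \nu\in\mathbb R^d.$$
For an affine function with gradient $(u_0,\dots,u_n)$, we call $u_0/w_0$ its *slope*. By (1), the slope of $f_w$ on $R_I$ is $1/\langle w,\chi_I\rangle$.

**Lemma 12.** *Let $\Omega$ be admissible. Each set $R_I\cap\Omega$ has nonempty interior. For every function $h:\Omega\to\mathbb R$ there is one ratio function $\varphi$ such that $h$ has slope $\varphi(I)$ on $R_I\cap\Omega$ whenever $h$ is affine there.*

**Proof.** Fix a critical input $t^*$ in the interior of $\Omega$, with firing time $\tau$. Put
$$\rho_i^{+}=\frac{e_i}{w_i},\qquad \rho_i^{-}=\frac{e_0}{w_0}-\frac{e_i}{w_i}\qquad(i\in[n]).$$
Choose $0<\varepsilon<\theta$ such that $t^*+\varepsilon\mathbf 1$ and all points $t^*+\varepsilon\rho_i^\pm$ lie in $\Omega$. We locate these points using (2).

- The points $t^*$ and $t^*+\varepsilon\mathbf 1$ lie in every $R_I$.
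- At $t^*+\varepsilon\rho_i^+$, spike $i$ is late and the neuron fires at $\tau$. This point lies in $R_I$ if $i\notin I$.
- At $t^*+\varepsilon\rho_i^-$, the potential at time $\tau$ is $(\theta-\varepsilon)+\varepsilon$, so the neuron again fires at $\tau$. This point lies in $R_I$ if $i\in I$.

Write $h[\rho]=(h(t^*+\varepsilon\rho)-h(t^*))/\varepsilon$. These numbers do not depend on $I$. Suppose $h$ agrees on $R_I\cap\Omega$ with an affine function of gradient $u$ and slope $\lambda$. Then $u_0=w_0\lambda$ and
$$u_i=w_i\,h[\rho_i^+]\quad(i\in[n]\setminus I),\qquad u_i=w_i\big(\lambda-h[\rho_i^-]\big)\quad(i\in I).$$
Since $\sum_iu_i=h[\mathbf 1]$, we obtain
$$\lambda\,\langle w,\chi_I\rangle=h[\mathbf 1]+\sum_{i\in I}w_ih[\rho_i^-]-\sum_{i\in[n]\setminus I}w_ih[\rho_i^+].$$
The right-hand side equals $\langle\nu,\chi_I\rangle$ for a vector $\nu$ that depends only on $h$. The same equations show that an affine function vanishing on the convex set $R_I\cap\Omega$ is zero. Hence this set has nonempty interior. ∎

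Now fix a family $\mathcal F$ of subsets of $[n]$ with pairwise different weights $w(I)$, and a number $b\ge1$. A value of a ratio function is *popular* if the function takes it more than $b$ times on $\mathcal F$.

**Lemma 13.** *Let $L\ge1$. Suppose that, for any ratio functions $\varphi_1,\dots,\varphi_m$, there are at most $L$ different tuples $(\varphi_1(I),\dots,\varphi_m(I))$ with $I\in\mathcal F$ and all entries popular. Then a network with $N$ units and output $f_w$ on an admissible domain $\Omega$ resolves $R_I\cap\Omega$ for at most $bL(2N+1)$ sets $I\in\mathcal F$.*

**Proof.** Let $\varphi_j$ be the ratio function that Lemma 12 assigns to $y_j$. Call unit $j$ *tame at $I$* if it is regular on $R_I\cap\Omega$ and $\varphi_j(I)$ is popular.

Let $q=\alpha+\sum_kc_ky_k$ be a preactivation or the output, with $\alpha$ affine. If all units feeding $q$ are tame at $I$, then $q$ is affine on $R_I\cap\Omega$ with slope
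$$\operatorname{slope}(\alpha)+\sum_kc_k\varphi_k(I).$$
By hypothesis, these slopes form a set $\Lambda_q$ with at most $L$ elements.

Let $I\in\mathcal F$ be such that $R_I\cap\Omega$ is resolved. If all units feeding the output $q$ are tame at $I$, then $1/\langle w,\chi_I\rangle\in\Lambda_q$. This happens for at most $L$ sets $I$.

Otherwise some unit is regular on $R_I\cap\Omega$ but not tame at $I$. Let $j$ be the first such unit. It equals one of its preactivations $q$ on $R_I\cap\Omega$, and all units feeding $q$ are regular there. They are tame by the choice of $j$. Thus $\varphi_j(I)$ is an unpopular value in $\Lambda_q$. For each of the $2N$ preactivations, at most $bL$ sets $I$ have this property. ∎

### A.3 Generic weights

Let $V_1,\dots,V_k$, with $k\le d$, be subspaces of $\mathbb R^d$ spanned by $0/1$-vectors. Put
$$Y=\Big\{(x_1,\dots,x_k)\in V_1\times\dots\times V_k:\ \sum_jx_j=0\Big\}.$$
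For $\xi\in\mathbb R^d$, define the linear map $L_\xi:Y\to\mathbb R^k$ by $L_\xi x=(\langle\xi,x_j\rangle)_j$. It depends linearly on $\xi$. Using a rational basis of $Y$, choose a largest minor of $L_\xi$ that is not identically zero, or the constant $1$ if there is none. It has degree at most $d$, and $L_\xi$ has maximal rank wherever it does not vanish.

Padding with zero subspaces does not change the rank, so at most $2^{d^3}$ tuples need to be considered. Let $G_d$ be the product of the chosen minors and of all nonzero linear forms with coefficients in $\{0,\pm1\}$. Its degree is at most $d\,2^{d^3}+3^d\le2d\,2^{d^3}$. For generic $w$, every map $L_w$ has maximal rank and all subset sums of $w$ are different.

For a nonempty family $A$ of subsets of $[n]$, put
$$\kappa(A)=\dim\operatorname{span}\{\chi_I:I\in A\}-1.$$
Then $0\le\kappa(A)\le n$, and $\kappa(A)\ge1$ if $|A|\ge2$.

**Lemma 14.** *Let $w$ be generic. If a ratio function splits $A$ into $k\ge2$ level sets $A_1,\dots,A_k$, then*
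$$\sum_{j=1}^k\kappa(A_j)\le\kappa(A)-1.$$

**Proof.** Let $\nu$ define the ratio function and let $\lambda_j$ be its value on $A_j$. Let $V$ and $V_j$ be the spans of the vectors $\chi_I$ over $A$ and $A_j$, respectively. Then
$$\langle\nu,x\rangle=\lambda_j\langle w,x\rangle\qquad\text{for }x\in V_j.\tag{4}$$
The space $U_j=V_j\cap w^\perp$ has dimension $\kappa(A_j)$ and lies in $V\cap w^\perp\cap\nu^\perp$. Since $k\ge2$, the forms $w$ and $\nu$ are independent on $V$, so the latter space has dimension $\kappa(A)-1$. It remains to show that the sum of the $U_j$ is direct.

It suffices to prove this for any choice of at most $d$ of the $U_j$. Indeed, at most $d-1$ of them are then nonzero. So assume $k\le d$. We must show that $\ker L_w=0$.

Let $x\in\ker L_w$ and $\xi\in\mathbb R^d$. We claim that $L_\xi x\in\operatorname{im}L_w$. Suppose not, and choose $z_1,\dots,z_r\in Y$ whose images form a basis of $\operatorname{im}L_w$. For small $\varepsilon\neq0$, the vectors $L_{w+\varepsilon\xi}z_i$ together with $\varepsilon^{-1}L_{w+\varepsilon\xi}x=L_\xi x$ are independent. This contradicts the maximality of the rank of $L_w$.

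By (4), every $z\in Y$ satisfies $\sum_j\lambda_j\langle w,z_j\rangle=\langle\nu,\sum_jz_j\rangle=0$. So the vector $(\lambda_j)_j$ is orthogonal to $\operatorname{im}L_w$. The claim now gives $\sum_j\lambda_j\langle\xi,x_j\rangle=0$ for all $\xi$, that is, $\sum_j\lambda_jx_j=0$.

Thus $(\lambda_jx_j)_j$ again lies in $\ker L_w$. Iterating gives $\sum_j\lambda_j^mx_j=0$ for all $m\ge0$. The $\lambda_j$ are pairwise different, so all $x_j$ vanish by Vandermonde's determinant. ∎

**Proof of Theorem 5.** We apply Lemma 13 with $\mathcal F=2^{[n]}$ and $b=1$. The level set of a popular value has $\kappa\ge1$. By Lemma 14, each ratio function therefore has at most $n$ popular values.

Given $\varphi_1,\dots,\varphi_m$, let $A$ consist of the sets $I$ at which all values are popular. We may assume $A\neq\emptyset$. Start with the partition $\{A\}$ and refine it successively by $\varphi_1,\dots,\varphi_m$.

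Whenever a class splits, the sum of $\kappa$ over all classes drops by at least one, by Lemma 14. So there are at most $n$ splits, however large $m$ is. Each split has at most $n$ parts. The final partition has at most $1+n(n-1)\le n^2$ classes. Hence Lemma 13 applies with $L=n^2$, which proves the first assertion.

A cancellation-free network resolves all $2^n$ sets, so $2N+1\ge2^n/n^2\ge2^d/(2d^2)$. Input-convex networks are covered by Lemma 4 after negating the output.

For the upper bound, $-f_w$ is a maximum of $2^d-1$ affine functions $\ell_j$ by (1). The recursion $M_1=\ell_1$, $M_j=\ell_j+\sigma(M_{j-1}-\ell_j)$ computes it with an input-convex ReLU network of $2^d-2$ units. ∎

### A.4 Arbitrary weights

**Proof of Theorem 6.** Let $B_1,\dots,B_r\subseteq[n]$ be disjoint sets whose $2^r$ unions have pairwise different weights. Let $\mathcal F$ be the family of these unions and put $b=3^{r/2}$.

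We claim that a ratio function has at most one popular value. Suppose $A$ and $A'$ are the level sets in $\mathcal F$ of popular values $\lambda\neq\lambda'$. Then $|A||A'|>3^r$, whereas $\chi_I+\chi_J$ takes at most $3^r$ values for $I,J\in\mathcal F$. So two different pairs $(I,J),(I',J')\in A\times A'$ have the same sum. The vector
$$x=\chi_I-\chi_{I'}=\chi_{J'}-\chi_J$$
is nonzero and satisfies $\lambda\langle w,x\rangle=\langle\nu,x\rangle=\lambda'\langle w,x\rangle$. Hence $w(I)=w(I')$, a contradiction.

Lemma 13 with $L=1$ now gives $2N+1\ge2^r/3^{r/2}=(4/3)^{r/2}$. Taking singletons proves (a).

For (b), we choose the blocks greedily. Given $B_1,\dots,B_k$, let
$$T_k=\Big\{\sum_{i\le k}\epsilon_i\,w(B_i):\ \epsilon_i\in\{0,\pm1\}\Big\},\qquad T_0=\{0\}.$$
Let $B_{k+1}$ be an inclusion-minimal set of unused indices with $w(B_{k+1})\notin T_k$. Stop, after $r$ steps, when no such set exists. The unions of the blocks have pairwise different weights, so $r\le\log_2s$.

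By minimality, every subset of a block has its weight in $T_r$. By the stopping rule, so does every set of unused indices. Every $w(I)$ is therefore a sum of $r+1$ elements of $T_r$. This gives $s\le(2r+3)^r\le(2\log_2s+3)^r$, that is, $r\ge\varrho$.

For the upper bound, let $M_j(c)$ be the maximum of $-\sum_{i\in K}w_it_i$ over all $K\subseteq\{0,\dots,j\}$ with $w(K)=c$. At most $2s$ values of $c$ occur. Starting from $M_{-1}(0)=0$ and omitting undefined terms, we have
$$M_j(c)=\max\{M_{j-1}(c),\ M_{j-1}(c-w_j)-w_jt_j\},\qquad -f_w=\max_{c>0}\frac{M_n(c)-\theta}{c}.$$
This is an input-convex network with at most $2ds+2s$ units. ∎

### A.5 Emulations and corollaries

**Proof of Corollary 7.** By (1), each $-t_v$ is a maximum of fewer than $2^k$ expressions. Each expression is a constant plus a nonnegative combination of the negated presynaptic firing times. So $M$ non-input neurons are emulated by an input-convex network with at most $2^kM$ units. Theorem 5 gives the bound. ∎

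**Proof of Proposition 8.** (a) Write $y_j=\sigma(p_j)$ with $p_j=\alpha_j(x)+\sum_{k<j}c_{jk}y_k$ and $c_{jk}\ge0$. Let $p_{N+1}=-f$ be the output. All delays will be zero. Suppose that for each $k<j$ a neuron $v_k$ fires at $T_k-\gamma_ky_k$, with constants $T_k$ and $\gamma_k>0$.

Create a neuron $v_j'$. Give it a synapse of weight $1$ from an input firing at $-\alpha_j(x)$, and a synapse of weight $c_{jk}/\gamma_k$ from each $v_k$ with $c_{jk}>0$. Let $m_j$ be its total weight. The domain is bounded, so for a large threshold all spikes arrive before $v_j'$ fires. It then fires at $T_j-p_j/m_j$ for a constant $T_j$.

Create a neuron $v_j$ with threshold $\theta$ and two synapses of weight $1$, one from $v_j'$ and one from an input firing at $T_j-\theta$. By (1), it fires at
$$T_j+\min\Big\{0,\ \theta-\frac{p_j}{m_j},\ -\frac{p_j}{2m_j}\Big\}.$$
For large $\theta$ this equals $T_j-y_j/(2m_j)$, which continues the induction.

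The neuron $v_{N+1}'$ fires at $T_{N+1}+f/m_{N+1}$. Multiplying all input times and thresholds by $m_{N+1}$ multiplies all firing times by that factor. A common shift of the inputs then removes the constant. We used $2N+1$ input neurons and $2N+1$ other neurons.

(b) Take a variable $\tau_v$ for each neuron and fix those of the input neurons by the encoder. Impose
$$z_{uv}\ge0,\qquad z_{uv}\ge\tau_v-\tau_u-d_{uv},\qquad \sum_uw_{uv}z_{uv}\le\theta_v .$$
These are at most $3W$ inequalities. By induction, every solution satisfies $P_v(\tau_v)\le\theta_v$, and so $\tau_v\le t_v$. The true firing times give a solution, and it stays feasible when the output variable is lowered. ∎

**Proof of Corollary 10.** The projective map $z\mapsto(w_iz_i)_i/(w_0+\sum_iw_iz_i)$ sends $[0,1]^n$ bijectively onto $Q_w$. So $Q_w$ has $2n$ facets.

Let $h$ be its support function and put $\tau(t)=t_0+\theta/w_0$. Near a critical input, every minimizer in (1) contains the index $0$. There,
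$$-f_w(t)=h\big(\tau(t)-t_1,\dots,\tau(t)-t_n\big)-\tau(t).$$
An input-convex network for $h$ thus yields one of the same size that emulates $f_w$ on a small admissible ball. Apply Lemma 4 and Theorems 5 and 6. ∎

### A.6 The lower bound for excitatory LSNNs

We first check example (3). The cube is simple, so small perturbations of its inequalities preserve its combinatorial type. The determinant of any $n$ normals is, up to sign, a minor of $\mathrm{Id}+\eta H$, where $H_{ij}=1/(i+j)$ and the empty minor is $1$. This minor is a polynomial in $\eta$ whose leading coefficient is a nonzero Cauchy determinant. Hence it is nonzero for all sufficiently small $\eta>0$.

**Proof of Theorem 9.** Let $\rho_i^+$ and $\rho_i^-$ be inner normals of the $i$-th pair of opposite facets. Scale them to lie in a ball around $0$ on which the LSNN realizes $F_Q$. Let $X$ be the set of these $2n$ points. By general position,
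$$\text{a linear function that vanishes at $n$ points of $X$ is zero.}\tag{5}$$
For $I\subseteq[n]$, put
$$X_I=\{\rho_i^-:i\in I\}\cup\{\rho_i^+:i\notin I\},\qquad \Delta_I=\operatorname{conv}(\{0\}\cup X_I).$$
The simplex $\Delta_I$ is full-dimensional. On it, $F_Q$ is linear, and its gradient is the vertex of $Q$ at which the corresponding facets meet. These $2^n$ vertices are different.

Put $k=\lfloor n/6\rfloor$. We process the neurons in topological order and build a list of subsets of $X$, each of size at least $k$. Call $I$ *good* if $X_I$ meets every listed set. A listed set is missed by $X_I$ for at most a fraction $2^{-k}$ of all $I$. For each neuron $v$ we construct an affine function $\ell_v$ such that
$$\text{if $I$ is good and $t_v$ is affine on $\Delta_I$, then $t_v=\ell_v$ on $\Delta_I$.}\tag{6}$$
Extending the list preserves (6). For input neurons we take $\ell_v=t_v$.

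**Step 1: Extending the list.** Let $v$ have threshold $\theta$, weights $w_j$ and arrival times $a_j$. Let $\ell_j$ be the affine function of the $j$-th presynaptic neuron plus the delay. For each $j$, consider the three sets
$$\{x\in X:a_j(x)>t_v(x)\},\quad\{x\in X:a_j(x)<t_v(x)\},\quad\{x\in X:a_j(x)\ne\ell_j(x)\}.\tag{7}$$
Add to the list those with at least $k$ elements. Let $\mathcal G$ consist of the sets $I$ that are now good and for which $t_v$ is affine on $\Delta_I$. If $\mathcal G$ is empty, any $\ell_v$ satisfies (6).

**Step 2: Contributing inputs.** For $I\in\mathcal G$, let $K(I)$ attain the minimum in (1) at an interior point of $\Delta_I$. The arrival times are concave. By the concave version of (C2), $K(I)$ attains the minimum on all of $\Delta_I$, so (2) holds there. By (C1), each $a_j$ with $j\in K(I)$ is affine on $\Delta_I$, and by (6) it equals $\ell_j$ there. Thus
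$$\sum_{j\in K(I)}w_j(t_v-\ell_j)=\theta\qquad\text{on }\Delta_I.\tag{8}$$
If $K(I)$ is the same for all $I\in\mathcal G$, we obtain $\ell_v$ by solving (8) for $t_v$. Assume from now on that it is not.

**Step 3: Switching inputs.** Call $j$ *switching* if $j\in K(I)\setminus K(I')$ for some $I,I'\in\mathcal G$. Then $X_I$ misses the first and third sets in (7), and $X_{I'}$ misses the second. Since $I$ and $I'$ are good, all three sets have fewer than $k$ elements. So $\ell_j=t_v$ at all but at most $3k$ points of $X$. Also $\ell_j(0)=a_j(0)=t_v(0)$, because $0$ lies in both simplices.

For two switching indices $j$ and $j'$, the function $\ell_j-\ell_{j'}$ is therefore linear and vanishes at no fewer than $2n-6k\ge n$ points of $X$. By (5), all switching indices have the same function $\ell$.

**Step 4: Choosing $\ell_v$.** Let $K_0=\bigcap_{I\in\mathcal G}K(I)$ and define the affine function
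$$\psi=\theta-\sum_{j\in K_0}w_j(\ell-\ell_j).$$
All indices in $K(I)\setminus K_0$ are switching, so (8) becomes
$$\psi=w(K(I))\,(t_v-\ell)\qquad\text{on }\Delta_I,\ \text{ for all } I\in\mathcal G.\tag{9}$$
In particular, $\psi(0)=0$. If $\psi$ is identically zero, then $\ell_v=\ell$ satisfies (6).

Otherwise, $\psi$ is nonzero at no fewer than $n+1$ points of $X$, by (5). The set
$$T=\{x\in X:\ \psi(x)\ne0,\ t_v(x)=\ell(x)\}$$
then has at least $n+1-3k\ge k$ elements. By (9), $X_I$ misses $T$ for every $I\in\mathcal G$. We add $T$ to the list. No member of $\mathcal G$ remains good, so any $\ell_v$ satisfies (6).

**Step 5: Counting.** With $W$ synapses, the final list has at most $4W$ sets. The output is affine on every $\Delta_I$, with pairwise different gradients. By (6), at most one $I$ is good. Hence $4W2^{-k}\ge1-2^{-n}\ge\frac12$, which gives $W\ge2^{k-3}$. ∎

### A.7 Unrestricted ReLU networks

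**Proof of Proposition 11.** (a) Let $P(t)=\sum_iw_i\sigma(t-t_i)$ and $g_i=\sigma(\theta-P(t_i))$. Sort the $g_i$ as $h_1\ge\dots\ge h_d$, and note that $h_1=\theta$. Put
$$h_{d+1}=0,\qquad \mu_k=h_k-h_{k+1},\qquad K_k=\{i:g_i\ge h_k\}.$$
While the potential rises from $\theta-h_k$ to $\theta-h_{k+1}$, exactly the spikes in $K_k$ have arrived. Therefore
$$f_w(t)=\min_it_i+\sum_{k=1}^d\frac{\mu_k}{w(K_k)}.$$
A ReLU network with $O(d^2)$ units computes $\min_it_i$, all $\mu_k$, and all the numbers
$$z_{ki}=\min\{g_i,h_k\}-\min\{g_i,h_{k+1}\}=\mu_k\,\mathbf 1[i\in K_k].$$

Fix $k$ and drop it from the notation. Split the indices into two halves $S$ and $S'$. For $A\subseteq S$, one unit computes
$$\beta_A=\sigma\Big(\mu-\sum_{i\in A}(\mu-z_i)-\sum_{i\in S\setminus A}z_i\Big)=\mu\,\mathbf 1[K\cap S=A].$$
Define $\beta_B'$ for $B\subseteq S'$ in the same way. Let $c_{AB}=1/w(A\cup B)$, with $c_{\emptyset\emptyset}=0$, and let $C$ be the largest of these numbers. Then
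$$\frac{\mu}{w(K)}=\sum_{A\subseteq S}\sigma\Big(\sum_{B\subseteq S'}c_{AB}\,\beta'_B-C(\mu-\beta_A)\Big).$$
Each of the $d$ terms thus costs $O(2^{d/2})$ units.

(b) Suppose the network has $E$ nonzero weights. Each set $R_I\cap\Omega$ contains an open set on which the activation pattern is constant. Hence the derivative $\partial f_w/\partial t_0=w_0/(w_0+w(I))$ is a sum of products of weights along paths. In particular, it is a multilinear integer polynomial in the $E$ weights.

Put $m=\lfloor n/2\rfloor$. All products of $m$ such derivatives lie in the rational span of $(m+1)^E$ monomials in the weights. Among these products are the numbers
$$\prod_{j=1}^m\frac{w_0}{w_0+w_j+w(J_j)},\qquad J_1,\dots,J_m\subseteq\{m+1,\dots,n\}.$$
Regard them as rational functions of $w_1,\dots,w_m$ over the field generated by the other entries of $w$. The possible $j$-th factors have pairwise different poles in $w_j$, so they are linearly independent. Different factors use different variables, so the products are linearly independent too. There are at least $2^{m^2}$ of them, and therefore $E\ge m^2/\log_2(m+1)$. ∎
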